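\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb R}
\def\EE{\mathbb E}
\def\eps{\varepsilon}
\def\KL{\mathrm{KL}}
\def\cO{\mathcal O}
\def\tO{\tilde{\mathcal O}}
\DeclareMathOperator*{\argmax}{argmax}

\title{\textbf{Doubly Scaled L-SVRG: Linear Classification and Linear Inequalities
to Entrywise Relative Accuracy $\eps$ in $\tO(N+\sqrt{N(n+d)}/\eps)$ Operations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite sums of convex, nonincreasing losses of linear predictors, such as the
logistic and hinge losses, with an explicit $n\times d$ data matrix that has $N$ nonzero
entries. We give a variance-reduced method, {\tt Doubly Scaled L-SVRG}, that preconditions
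both features and samples. It takes $\tO(N+\sqrt{N(n+d)}/\eps)$ expected operations in exact
real arithmetic. Its expected loss is at most $\delta$ above the best loss that a predictor
of prescribed range can guarantee when every data entry is perturbed by a relative amount
$\eps$. The range, the Lipschitz constant and $\delta$ enter only through logarithms. On
separable data, this is the variance-reduced rate of Carmon, Jin, Sidford and Tian with the
margin replaced by the margin under the best diagonal scaling and the best $\ell_q$ norm,
neither of which is given to the method. The same bound holds for solving feasible linear
inequalities in nonnegative variables, with coefficients of arbitrary sign, to entrywise
relative error $\eps$ and additive error $\delta$. In particular, it gives a
width-independent method for feasible mixed packing and covering systems whose cost is
nearly linear in both $N$ and $1/\eps$.
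\end{abstract}

\section{Introduction}

We consider the finite-sum problem
\begin{equation}\label{problem}
 \min_{w\in\R^d}\Big\{P(w)=\frac1n\sum_{i=1}^n \ell_i(a_i^Tw)\Big\},
\end{equation}
where $a_1,\dots,a_n$ are the rows of a matrix $A$ with $N$ nonzero entries, and each $\ell_i$
is convex and nonincreasing. In binary classification $a_i$ is a feature vector multiplied by
its label, and $\ell_i(r)=\log(1+e^{-r})$ gives logistic regression. The losses
$\ell_i(r)=\max\{0,b_i-r\}$ encode the inequalities $Aw\ge b$.

Variance-reduced methods such as {\tt L-SVRG} \cite{Hofmann,Kovalev} are standard tools for
\eqref{problem}, and their speed depends on how the features are scaled. Sadiev et al.\
\cite{Sadiev} added a diagonal preconditioner to {\tt SARAH} and {\tt L-SVRG} and observed
clear gains on linear classifiers. Their bounds, however, are worse than those of the unscaled
methods by the ratio of the largest to the smallest admissible entry of the preconditioner.
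They leave open why scaling can help. For linear models we take up a strong form of this
question: can a variance-reduced method be as fast as if it had been given the best scaling?

Several works compete with the best diagonal preconditioner. Multidimensional backtracking
\cite{Kunstner} loses a factor $\sqrt{2d}$ against optimally scaled gradient descent. Online
scaling is competitive asymptotically and has recently been extended to stochastic methods
\cite{Zhang}. For a fixed positive definite matrix, a near-optimal scaling can be computed at a
cost polynomial in the optimal condition number \cite{Jambulapati}. Scale-invariant online
learners \cite{Orabona,Kempka} adapt to every feature, but have square-root regret. Recent
methods that combine {\tt Adam}-type preconditioning with variance reduction \cite{Yu} work in
a box whose radius is supplied in advance.

For separable data with margin $\gamma$, mirror-prox takes $\tO(N/\gamma)$ operations
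\cite{Nemirovski}, sampling takes $\tO((n+d)/\gamma^2)$ \cite{Clarkson}, and variance reduction
takes $\tO(N+\sqrt{N(n+d)}/\gamma)$ \cite{Carmon19}. In each case $\gamma$ is measured in a norm
fixed in advance. Nearly linear-time bounds that ignore scaling are called width-independent,
and are known mainly for linear programs with nonnegative data. Among those, the rate
$\tO(N/\eps)$ is known for pure packing and pure covering \cite{AZO,WRM}. For mixed problems,
the bounds that we know of have a term of order at least $\eps^{-2}$ \cite{Young,CQ} or depend
polynomially on the width \cite{BSW}.

\subsection{Notation and Assumptions}

Absolute values and inequalities of vectors and matrices are entrywise, and $\tO$ hides
logarithmic factors. We assume that $A$ has no zero row or column, so $n+d\le 2N$. An
\emph{operation} is an exact arithmetic operation, a comparison, an evaluation of $\exp$ or
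$\log$, or a uniform random draw. For $\eps\in(0,1]$ and $R>0$ define
\[
 P_\eps(w)=\frac1n\sum_{i=1}^n\ell_i\big(a_i^Tw-\eps|a_i|^T|w|\big),\qquad
 \mathcal W=\{w:\ |a_{ij}w_j|\le R\ \text{for all } i,j\}.
\]
Thus $P_\eps(w)$ is the largest loss of $w$ over all matrices $\tilde A$ with
$|\tilde A-A|\le\eps|A|$. This is the entrywise perturbation model of Oettli and Prager
\cite{OP}. Rescaling the features does not change $\min_{\mathcal W}P_\eps$.

\begin{assumption}[Losses]\label{as:loss}
Each $\ell_i:\R\to\R$ is convex, nonincreasing, and $M$-Lipschitz on $I=[-2dR,2dR]$. A
subgradient $\ell_i'(0)$, and the value $\min_{r\in I}\{\ell_i(r)+vr\}$ for a given $v$, can be
computed in $\cO(1)$ operations.
\end{assumption}

The logistic and hinge losses satisfy this with $M=1$. The next assumption is used only in
Corollary~\ref{cor:sep}.

\begin{assumption}[Entrywise margin]\label{as:margin}
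For known $\rho\in(0,1]$ and $\Xi\ge1$, some $u\in\R^d$ satisfies
$a_i^Tu\ge\rho\,|a_i|^T|u|>0$ for all $i$, and $\max_i|a_i|^T|u|\le\Xi\min_i|a_i|^T|u|$.
\end{assumption}

For a positive diagonal matrix $\Theta$ and conjugate exponents $q,q^*\in[1,\infty]$, the usual
margin of the rescaled data is
\begin{equation}\label{margin}
 \gamma(\Theta,q)=\max_{u\ne0}\
 \frac{\min_i a_i^Tu}{\max_i\|\Theta a_i\|_q\ \|\Theta^{-1}u\|_{q^*}} .
\end{equation}
By H\"older's inequality, every $|a_i|^T|u|$ lies between the numerator and the denominator.
So if $\gamma(\Theta,q)\ge\gamma>0$ for \emph{some} $\Theta$ and $q$, then
Assumption~\ref{as:margin} holds with $\rho=\gamma$ and $\Xi=1/\gamma$.

\begin{table}[h]
\centering\small
\caption{Operation counts up to logarithmic factors. Here $\gamma$ is the Euclidean margin of
the data as given, $\rho$ is the entrywise margin, and $\omega$ is the largest number of
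nonzeros in a row. Our logarithms include $\log\Xi$ or $\log R$; for packing and covering they
involve only $n$, $d$ and $\eps$.}\label{tab}
\begin{tabular}{|l|l|l|}\hline
\textbf{Problem}&\textbf{Reference}&\textbf{Operations}\\\hline
Linear separation&\cite{Nemirovski}&$N/\gamma$\\
&\cite{Clarkson}&$(n+d)/\gamma^2$\\
&\cite{Carmon19}&$N+\sqrt{N(n+d)}/\gamma$\\
&Corollary~\ref{cor:sep}&$N+\sqrt{N(n+d)}/\rho$\\\hline
Pure packing or covering&\cite{KY}&$N+(n+d)/\eps^2$\\
&\cite{AZO,WRM}&$N/\eps$\\\hline
Mixed packing and covering&\cite{Young}&$N/\eps^2$\\
&\cite{CQ}&$N/\eps+n/\eps^2+d/\eps^3$\\
&\cite{BSW}&$\omega N/\eps$\\
&Corollary~\ref{cor:mpc}&$N+\sqrt{N(n+d)}/\eps$\\\hline
Inequalities of arbitrary sign&Corollary~\ref{cor:lp}&$N+\sqrt{N(n+d)}/\eps$\\\hline
\end{tabular}
\end{table}

\subsection{Contributions}

Table~\ref{tab} compares our bounds with earlier ones.

$\bullet$ \textbf{Doubly Scaled L-SVRG.} Every feature and every sample has its own
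preconditioner entry, reference point and snapshot times. Under Assumption~\ref{as:loss} the
method attains $\EE P(\hat w)\le\min_{\mathcal W}P_\eps+\delta$ in
$\tO(N+\sqrt{N(n+d)}/\eps)$ expected operations (Theorem~\ref{thm}). No smoothness constant or
condition number appears.

$\bullet$ \textbf{The best scaling at a logarithmic price.} On separable data, our bound
matches, up to logarithms, the bound of \cite{Carmon19} for the best diagonal preconditioner.
It can be smaller by an unbounded factor (Corollary~\ref{cor:sep} and
Section~\ref{sec:disc}).

$\bullet$ \textbf{Width independence without positivity.} The same rate holds for feasible
linear inequalities with coefficients of arbitrary sign (Corollary~\ref{cor:lp}). For mixed
packing and covering it is, to our knowledge, the first width-independent bound that is nearly
linear in both $N$ and $1/\eps$ (Corollary~\ref{cor:mpc}).

\textbf{Paper outline.} Section~\ref{sec:prec} defines the preconditioner.
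Section~\ref{sec:alg} states the method and its guarantees, Section~\ref{sec:disc} discusses
them, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Diagonal Preconditioner}\label{sec:prec}

We first normalize. Divide each column of $A$ by its largest absolute entry, replace
$\ell_i(r)$ by $\ell_i(Rr)/(MR)$ and $\delta$ by $\delta/(MR)$, and rescale $w$ accordingly.
Then $\max_i|a_{ij}|=1$, $M=R=1$ and $\mathcal W=[-1,1]^d$. The algorithm and its analysis use
these units, with $\delta\le1$. The parameters are
\begin{equation}\label{param}
 m=n+2d,\quad \sigma=\Big(\frac{\eps\delta}{20m}\Big)^2,\quad L=\log\frac1\sigma,\quad
 \beta=\frac{48L}{\eps},\quad p=\frac{n+d}{2N},\quad \eta=\frac{\sqrt p}{4000L}.
\end{equation}

Next we pass to a saddle-point problem in positive variables. Put
\[
 \bar A=[A,\,-A],\qquad B=\bar A-\frac\eps2|\bar A|,\qquad
 J=\begin{pmatrix}0&-B\\B^T&0\end{pmatrix}.
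\]
If $w\ge0$ is required, take $\bar A=A$ instead. The matrix $J$ is skew-symmetric, has order at
most $m$, and has entries of size at most $3/2$. We call its indices \emph{nodes}. The first
$n$ nodes are \emph{samples} and the others are \emph{features}.

Each node $k$ has a concave function $\phi_k$ on $[\sigma,1]$. For a feature, $\phi_k=0$. For a
sample $i$, let
\[
 \psi_i(v)=\min_{|r|\le2d}\{\ell_i(r)+vr\},\qquad v_i^\circ=\max\{\sigma,-\ell_i'(0)\}.
\]
The function $\psi_i$ is concave and $2d$-Lipschitz. Since
$\psi_i\le\ell_i(0)=\psi_i(-\ell_i'(0))$, its maximum on $[\sigma,1]$ is attained at
$v_i^\circ$. Let $\phi_i$ be the piecewise linear interpolant of $\psi_i$ with knots $1$,
$v_i^\circ$ and those points $\sigma(1+\eps/4)^s$, $s=0,1,\dots$, that lie below $1$. There are
$\cO(L/\eps)$ knots, and $\phi_i$ is also maximized at $v_i^\circ$.

The method runs in continuous time $t\in[0,1]$. Node $k$ holds a value $v_k\in[\sigma,1]$ and a
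reference point $z_k\in[\sigma,1]$, which is kept within a factor $4$ of $v_k$. Write
\[
 V(t)=\int_0^t v(s)\,ds,\qquad G=JV,\qquad S=|J|V .
\]
The preconditioner entry $D_k$ is the value, at the latest snapshot of node $k$, of
\begin{equation}\label{prec}
 D_k^*(t)=\sigma+\frac1\beta\int_0^t\big(|J|z(s)\big)_k\,ds .
\end{equation}
The value of sample $i$ plays the role of $-\ell_i'$. So for a feature, \eqref{prec}
accumulates the absolute partial derivatives of the individual losses. For a sample, it
accumulates the absolute terms of the prediction.

\begin{lemma}\label{lem:prec}
Throughout Algorithm~\ref{alg}, $D_k$ is nondecreasing and
$\sigma\le D_k\le\sigma+\frac{\eps}{12L}S_k$. The snapshots of node $k$ divide $[0,1]$ into
\emph{epochs}, whose expected number is at most
\[
 H=2+4L(1+2\kappa),\qquad\text{where}\quad
 \kappa=p\beta/\eta=192000\,L^2\sqrt p/\eps .
\]
\end{lemma}

\section{{\tt Doubly Scaled L-SVRG}}\label{sec:alg}

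Let $h(u)=u\log(u/\sigma)$, so that $0\le h(u)\le Lu$ on $[\sigma,1]$. Its Bregman divergence is
$\KL(u,z)=u\log(u/z)-u+z$. Node $k$ stores an estimate $\hat G_k$ of $G_k$ and a control
variate $c_k\in\{0,z_k\}$. At all times its value is
\begin{equation}\label{value}
 v_k=\argmax_{u\in[\sigma,1]}\big\{Q_k(u)+D_k\KL(u,z_k)\big\},\qquad
 Q_k(u)=\hat G_ku+t\phi_k(u)-2D_kh(u).
\end{equation}
The objective is a concave function minus $D_kh$, so the maximizer is unique. All maxima of
$Q_k$ are also taken over $[\sigma,1]$.

\begin{algorithm}[h]
\caption{{\tt Doubly Scaled L-SVRG}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} normalized data and the parameters \eqref{param}
\State $\hat G_k=0$ and $D_k=z_k=c_k=\sigma$ for every node $k$
\For{$t$ increasing from $0$ to $1$, with $v$ given by \eqref{value},}
\State \textbf{Flow:} $\frac{d}{dt}\hat G=Jc$
\State \textbf{Stochastic step:} for each ordered pair $(k,l)$, at rate $|J_{kl}|z_l/(\eta D_k)$,
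\Statex \qquad\qquad $\hat G_k\gets\hat G_k+\eta D_k\,\mathrm{sign}(J_{kl})\,(v_l-c_l)/z_l$
\State \textbf{Snapshot:} for each $k$, at rate $p\nu_k$, where $\nu_k=(|J|z)_k/(\eta D_k)$,
\Statex \qquad\qquad $D_k\gets D_k^*$; \ if $k$ is a sample, $\hat G_k\gets G_k$; \
 then $z_k\gets\argmax Q_k$ and $c_k\gets z_k$
\State \textbf{Recentering:} as soon as $v_k\notin(z_k/4,4z_k)$ for some $k$,
\Statex \qquad\qquad $z_k\gets\argmax Q_k$ and $c_k\gets0$
\EndFor
\State \textbf{Output:} $\hat w=X^+-X^-$, where $X=(X^+,X^-)$ is the feature part of $V(1)$
\Statex \qquad\qquad ($\hat w=X$ if $w\ge0$ is required)
\end{algorithmic}
\end{algorithm}

The rates are intensities of Poisson clocks and are constant between events.
Appendix~\ref{app:cost} simulates the process exactly, so there is no discretization error.

The flow and the stochastic steps form an {\tt SVRG} estimator. The flow supplies $Jc$
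exactly, and the steps supply $J(v-c)$ in expectation, one matrix entry at a time. The noise
that node $l$ sends to its neighbours grows with $(v_l-c_l)^2$. Because the divergence in
\eqref{value} has a plus sign, a snapshot of $l$ lowers a potential function by an amount that
grows in the same way. The rates make the second effect outweigh the first at every instant,
however much the clocks of neighbouring nodes differ. A clock can be very fast for a while, but
then $D_k$ grows geometrically, and this bounds the total work.

Recentering keeps $z_k$ comparable to $v_k$. It also switches the control variate off until
the next snapshot. As a result, $c_k$ has to be sent to all neighbours at most twice per epoch.

\begin{theorem}\label{thm}
Let Assumption~\ref{as:loss} hold, and let $\eps\in(0,1]$ and $\delta\in(0,MR]$. Then
Algorithm~\ref{alg} returns $\hat w\in\mathcal W$ with
\[
 \EE P(\hat w)\le\min_{w\in\mathcal W}P_\eps(w)+\delta ,
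\]
and its expected number of operations is
\[
 \cO\left(\Big(N+\frac{\sqrt{N(n+d)}}{\eps}\Big)\log^5\frac{2(n+d)MR}{\eps\delta}\right).
\]
The same holds with $\mathcal W$ replaced by $\mathcal W\cap\R^d_+$.
\end{theorem}

The first corollary covers both losses used for linear classifiers in \cite{Sadiev}. One is the
logistic loss. The other is the nonconvex least squares loss
$P_{\rm nllsq}(w)=\frac1n\sum_i(1+e^{a_i^Tw})^{-2}$.

\begin{corollary}\label{cor:sep}
Let Assumption~\ref{as:margin} hold and let $\delta\in(0,1)$. In
\[
 \cO\left(\Big(N+\frac{\sqrt{N(n+d)}}{\rho}\Big)\log^5\frac{2(n+d)\Xi}{\rho\delta}\right)
\]
expected operations one obtains $\hat w$ with
$\EE P_{\rm nllsq}(\hat w)\le\EE P_{\rm logistic}(\hat w)\le\delta$. Moreover, $A\hat w>0$ with
probability at least $1-2n\delta$.
\end{corollary}

\begin{corollary}\label{cor:lp}
Let $A$ and $b$ have entries of arbitrary sign. Suppose that some $x^*\ge0$ satisfies
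$Ax^*\ge b$ and $|a_{ij}|x_j^*\le R$ for all $i,j$, with $R$ known. For $\eps\in(0,1/2]$ and
$\delta\in(0,R]$, one finds $x\ge0$ with $(A+\eps|A|)x\ge b-\delta\mathbf 1$ in
$\cO\big((N+\sqrt{N(n+d)}/\eps)\log^5\frac{2(n+d)R}{\eps\delta}\big)$ expected operations.
\end{corollary}

\begin{corollary}\label{cor:mpc}
Let $\mathsf P,\mathsf C\ge0$ have $d$ columns, and together $n$ rows and $N$ nonzeros. Suppose
that some $x^*\ge0$ satisfies $\mathsf Px^*\le\mathbf 1$ and $\mathsf Cx^*\ge\mathbf 1$. For
$\eps\in(0,1/2]$, one finds $x\ge0$ with $\mathsf Px\le(1+\eps)\mathbf 1$ and
$\mathsf Cx\ge\mathbf 1$ in $\cO\big((N+\sqrt{N(n+d)}/\eps)\log^5\frac{n+d}{\eps}\big)$ expected
operations.
\end{corollary}

\section{Discussion}\label{sec:disc}

$\bullet$ The entrywise margin can be far larger than every margin \eqref{margin}. Take the
rows $(\xi,1)$, $(\xi,-1)$ and $(1,0)$, with $0<\xi<1$. The vector $u=(1,0)$ gives $\rho=1$ and
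$\Xi=1/\xi$. For any $u$, the numerator in \eqref{margin} is at most $\xi u_1$ and the
denominator is at least $|u_1|$. Hence $\gamma(\Theta,q)\le\xi$ for all $\Theta$ and $q$, while
our bound is polylogarithmic in $1/\xi$.

$\bullet$ The quantity $\sqrt{N(n+d)}/\eps$ is at most $\sqrt2N/\eps$ and at most
$N+(n+d)/\eps^2$. Up to logarithms, Corollary~\ref{cor:mpc} therefore matches or improves every
packing and covering bound in Table~\ref{tab}, including those for the pure problems.

$\bullet$ Many ingredients are borrowed. Random snapshots come from \cite{Hofmann,Kovalev} and,
for saddle points, from \cite{AM}. Sampling matrix entries against a reference point, and
charging the variance to a divergence from that point, follows \cite{Carmon19,Carmon20}.
Accumulated gradient magnitudes appear in \cite{Duchi,Orabona}, and weights built from $|A|$ in
\cite{PC,Sherman}. Regularized leaders have no stability error in continuous time \cite{KM},
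and Poisson clocks were used for acceleration in \cite{Even}. Charging work to geometric growth
is familiar from packing algorithms \cite{GK,KY}. The noise term in our potential resembles the
auxiliary sequence of \cite{NJLS}. What we add is a separate clock for each node, tied to its
preconditioner, together with the instantaneous cancellation of the variance and the control
variate that can be switched off.

$\bullet$ The results need an explicit linear model, and the preconditioner is not the
Hutchinson estimate used in \cite{Sadiev}. They do not cover general nonconvex sums. On
non-separable data the benchmark is $P_\eps(w)$, which can exceed $P(w)$ by as much as
$\frac{\eps M}n\sum_i|a_i|^T|w|$, so methods that exploit smoothness or strong convexity can be
faster there. The method also reads all of $A$, which \cite{Clarkson} avoids.

\paragraph{Summary.} For separable linear classification, scaling provably improves the
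variance-reduced bound, and not knowing the best scaling costs only logarithmic factors.

\section{Conclusion}\label{sec:concl}

Preconditioning both features and samples, each on its own clock, gives a variance-reduced rate
that is governed by entrywise relative accuracy. The constants and logarithmic factors are large
and have not been optimized. We have run no experiments and have not analysed rounding errors.
The method is sequential, and we do not know whether the same work is possible in small parallel
depth.

\appendix

\section{Scalar lemmas}

We use two elementary facts. For $u,v,z>0$ and $|\xi|\le1$,
\begin{align}
 \xi u-\KL(u,v)&\le v(e^\xi-1)\le v(\xi+\xi^2),\label{conj}\\
 \KL(u,v)+\KL(u,z)&\ge(\sqrt v-\sqrt z)^2.\label{hell}
\end{align}
The left side of \eqref{conj} is maximized at $u=ve^\xi$, and that of \eqref{hell} is minimized
at $u=\sqrt{vz}$.

\begin{lemma}\label{lem:scalar}
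Fix a node and drop its index. Let $F$ be the maximum value in \eqref{value}, and let
$u^*=\argmax Q$.
\begin{enumerate}
\item[(a)] $Q(u)\le F-D\KL(u,z)-D\KL(u,v)$ for all $u\in[\sigma,1]$.
\item[(b)] Adding $\Delta$ to $\hat G$ changes $\log v$ by at most $|\Delta|/D$ and $\log u^*$ by
at most $|\Delta|/(2D)$. If $|\Delta|\le D$, it increases $F$ by at most $v\Delta+v\Delta^2/D$.
\item[(c)] The point $u^*$ lies between $\sqrt{vz}$ and $v$. In particular, if $z=u^*$, then $v=z$
and $F=\max Q$.
\item[(d)] If $t$ increases while $\hat G$ and $D$ are fixed, the new $u^*$ lies between the old
$u^*$ and any maximizer of $\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g=Q+D\KL(\cdot,z)+D\KL(\cdot,v)$ is concave, because it is $t\phi$ plus an affine
function. At $v$ it has the same one-sided derivatives as the objective in \eqref{value}. So $v$
maximizes $g$, which is (a). In the same way, $Q+2D\KL(\cdot,u^*)$ is concave and is maximized
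at $u^*$.

If a sum of two concave functions on an interval is strictly concave, its maximizer lies between
any maximizers of the two summands. For (b), write the new objective as
$g(u)+[\Delta u-D\KL(u,v)]$. The bracket is maximized at the projection of $ve^{\Delta/D}$ onto
$[\sigma,1]$, and its value is bounded by \eqref{conj}. The argument for $u^*$ is the same with
$2D$ in place of $D$. For (c), write $Q=g-D[\KL(\cdot,z)+\KL(\cdot,v)]$. For (d), the new
function is $Q$ plus a positive multiple of $\phi$.
\end{proof}

\begin{lemma}\label{lem:round}
The function $\tilde\ell_i(r)=\max_{y\in[\sigma,1]}\{\phi_i(y)-yr\}$ is nonincreasing and
$1$-Lipschitz. It satisfies $\tilde\ell_i(r)\le\ell_i(r)$ for $|r|\le2d$, and
$\tilde\ell_i(r-\frac\eps4|r|)\ge\ell_i(r)-4d\sigma$ for $|r|\le d$.
\end{lemma}

\begin{proof}
The first claim is immediate. The upper bound holds because
$\phi_i(y)\le\psi_i(y)\le\ell_i(r)+yr$.

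For the lower bound, take $y_0\in[0,1]$ with $-y_0\in\partial\ell_i(r)$, so that
$\ell_i(r)=\psi_i(y_0)-y_0r$. Then $y_1=\max\{y_0,\sigma\}$ satisfies
$\psi_i(y_1)-y_1r\ge\ell_i(r)-4d\sigma$. Let $y$ be the first knot met on the way from $y_1$ to
$v_i^\circ$. We have $\phi_i(y)=\psi_i(y)\ge\psi_i(y_1)$ and $|y-y_1|\le\eps y/4$. Therefore
$\phi_i(y)-y(r-\frac\eps4|r|)\ge\psi_i(y_1)-y_1r$.
\end{proof}

\section{Lemma~\ref{lem:prec} and the cost of the method}\label{app:cost}

By Lemma~\ref{lem:scalar}(c), $v_k=z_k$ at the start and after each snapshot or recentering of
$k$. An event at another node does not make $v_k$ jump. Hence, between events,
\begin{equation}\label{inv}
 z_k/4\le v_k\le4z_k .
\end{equation}
Node $k$ receives stochastic steps at total rate $\nu_k$. By \eqref{inv}, each one changes
$\hat G_k$ by at most $4\eta D_k$. So $v_k\le4e^{4\eta}z_k\le5z_k$ whenever a recentering is
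triggered.

All rates are bounded, because $D_k\ge\sigma$ and $z\le1$. Lemma~\ref{lem:recenter} below bounds
the recenterings on every path. The process therefore has finitely many events almost surely. We
take it to be right-continuous.

\begin{proof}[Proof of Lemma~\ref{lem:prec}]
The function $D_k^*$ is increasing, and $z\le4v$ gives
$D_k^*\le\sigma+4S_k/\beta=\sigma+\frac{\eps}{12L}S_k$. Since $S_k\le3m/2$, also
$D_k^*\le1/\sigma$.

The snapshot rate of $k$ equals $\kappa\dot D_k^*/D_k$. Call an epoch \emph{long} if it lasts
until time $1$ or until $D_k^*$ reaches $(1+\frac1{2\kappa})D_k$. Up to that moment the rate
integrates to at most $1/2$. So, given the past, each epoch is long with probability at least
$1/2$, and the expected number of epochs is at most twice the expected number of long ones.

Every long epoch except the final epoch increases $\log D_k$ by at least
$\log(1+\frac1{2\kappa})\ge1/(1+2\kappa)$. Since $\log D_k\in[-L,L]$, there are at most
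$1+2L(1+2\kappa)$ long epochs.
\end{proof}

\begin{lemma}\label{lem:recenter}
In an epoch in which $\hat G_k$ has total variation $\mathrm{TV}$, node $k$ is recentered at most
$(L+\mathrm{TV}/D_k)/\log2$ times. The jump of $\hat G_k$ at a snapshot is not counted in
$\mathrm{TV}$.
\end{lemma}

\begin{proof}
Each value of $z_k$ in the epoch equals $\argmax Q_k$ at the time it is set. By
Lemma~\ref{lem:scalar}(c), consecutive values differ by a factor of at least $2$. Pass from one
value to the next in two moves, first changing $\hat G_k$ and then $t$, and measure lengths in
$\log u$.

By Lemma~\ref{lem:scalar}(b), the first moves have total length at most $\mathrm{TV}/(2D_k)$. By
Lemma~\ref{lem:scalar}(d), each second move reduces the distance to a fixed maximizer of $\phi_k$
by its own length. That distance starts at no more than $L$, so the second moves have total
length at most $L+\mathrm{TV}/(2D_k)$.
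\end{proof}

\begin{lemma}\label{lem:cost}
Algorithm~\ref{alg} can be simulated exactly in $\cO(NL^3+\sqrt{N(n+d)}\,L^5/\eps)$ expected
operations.
\end{lemma}

\begin{proof}
\emph{State.} Tabulating all the knots takes $\cO(nL/\eps)$ operations. Between events,
$\hat G_k$ and $\int_0^tz_k$ are affine in $t$, and we store their coefficients. To find $v_k$ or
$\argmax Q_k$, run a binary search over the knots. On one linear piece of $\phi_k$ the optimality
equation is linear in $\log u$. This takes $\cO(L)$ operations.

For a feature, $v_k(t)$ is the exponential of an affine function, clipped to $[\sigma,1]$, so its
integral has a closed form. We bring $V_k$ up to date whenever that function changes or $V_k$ is
read. Only samples recompute $G_k$, and their neighbours are features. So the entries of $V$ that
belong to samples are never needed.

\emph{Recentering times.} We have $v_k\ge4z_k$ if and only if $4z_k\le1$ and the objective in
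\eqref{value} has a nonnegative left derivative at $4z_k$. Likewise, $v_k\le z_k/4$ if and only if
$z_k/4\ge\sigma$ and the right derivative at $z_k/4$ is nonpositive. Both derivatives are affine
in $t$. The next recentering time of $k$ therefore comes from two linear equations. We keep these
times in a heap.

\emph{Random events.} For each $l$, keep a binary tree of partial sums with leaves $|J_{kl}|/D_k$,
one for each neighbour $k$. Keep one more tree whose leaf $l$ is $z_l$ times the root of tree $l$.
The total rate is $(1+p)/\eta$ times the root of this last tree. Draw an exponential waiting time
with that rate. If a recentering comes first, perform it and draw again. Otherwise use the trees
to draw $(k,l)$ with probability proportional to $|J_{kl}|z_l/D_k$. Then perform a snapshot of $k$
with probability $p/(1+p)$, and the stochastic step $(k,l)$ with the remaining probability.

\emph{Cost of an event.} Let $N_k$ be the number of neighbours of $k$, so $\sum_kN_k\le4N$. A
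snapshot of $k$ reads the integrals of its neighbours and updates their trees, flow slopes and
heap entries. This costs $\cO(N_kL)$. The same bound holds for the first recentering of an epoch,
which changes $c_k$. A stochastic step or any later recentering leaves $c_k$ and $D_k$ unchanged
and costs $\cO(L)$.

\emph{Number of events.} By Lemma~\ref{lem:prec}, $\EE\int_0^1p\nu_k\,dt\le H$. So node $k$
receives at most $H/p$ stochastic steps in expectation. Each step adds at most $4\eta$ to
$\mathrm{TV}/D_k$, and the flow adds to it at rate $|(Jc)_k|/D_k\le\eta\nu_k$. By
Lemma~\ref{lem:recenter}, the expected number of recenterings of $k$ is $\cO(HL+H/p)$.

Since $m\le m/p\le4N$, the expected total cost of the events is
\[
 \cO\Big(HL\sum_k(N_k+L+1/p)\Big)=\cO(HL^2N)
 =\cO\big(NL^3+\sqrt{N(n+d)}\,L^5/\eps\big).\qedhere
\]
\end{proof}

\section{Convergence of {\tt Doubly Scaled L-SVRG}}

For a sample put $\zeta_k=(\hat G_k-G_k)/D_k$, and for a feature put $\zeta_k=0$. Let $\tau$ be
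the first time at which some $|\zeta_k|\ge1/100$, and let $T=\min\{\tau,1\}$. A stochastic step
changes $\zeta_k$ by at most $4\eta\le1/100$, a snapshot resets it to $0$, and a recentering leaves
it unchanged. Hence $|\zeta_k|\le1/50$ on all of $[0,T]$.

The \emph{drift} of a quantity is its derivative along the flow plus the sum, over the random
events, of rate times jump. By Dynkin's formula, if recenterings do not increase the quantity,
its expected change up to $T$ is at most the expected integral of its drift. The formula applies
below because the rates, derivatives and jumps involved are bounded up to time $T$.

Let $\Delta_{kl}$ and $r_{kl}$ be the increment and the rate of the stochastic step $(k,l)$. Then
\begin{equation}\label{moments}
 \sum_l r_{kl}\Delta_{kl}=\big(J(v-c)\big)_k,\qquad
 \sum_l r_{kl}\frac{\Delta_{kl}^2}{D_k}=\eta\sum_l|J_{kl}|\frac{(v_l-c_l)^2}{z_l}.
\end{equation}
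Along the flow, $\hat G_k-G_k$ has derivative $-(J(v-c))_k$. So the flow and the stochastic steps
together give it zero drift. In particular,
\begin{equation}\label{unbiased}
 \EE\hat G_j(T)=\EE G_j(T)\quad\text{for every feature } j.
\end{equation}

\begin{lemma}\label{lem:noise}
$\Pr[\tau\le1]\le\sigma$.
\end{lemma}

\begin{proof}
Fix a sample $k$, and let $\lambda=1000L$ and $U_k=\cosh(\lambda\zeta_k)$. A stochastic step
changes $\lambda\zeta_k$ by some $x$ with $|x|\le4\eta\lambda=\sqrt p\le1$. For such $x$,
\[
 \cosh(y+x)\le\cosh y+x\sinh y+x^2\cosh y .
\]
The linear terms canc-el against the flow. A snapshot resets $U_k$ to $1$. The drift of $U_k$ is
therefore at most $\nu_kpU_k+p\nu_k(1-U_k)=p\nu_k$, which is the snapshot rate.

It follows that $\EE U_k(T)$ is at most one plus the expected number of snapshots, and so at most
$H\le2\cdot10^6L^3/\eps$. If $\tau\le1$, then some $U_k(T)\ge\cosh(10L)\ge\sigma^{-10}/2$. Markov's
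inequality gives
\[
 \Pr[\tau\le1]\le2000^2\,L^3\,(n/\eps)\,\sigma^{10}\le\sigma,
\]
because each of $2000$, $L$ and $n/\eps$ is at most $1/\sigma$.
\end{proof}

Let $F_k$ be the maximum value in \eqref{value}. The potential of node $k$ is
\[
 W_k=F_k+D_kz_k\chi_k,\qquad
 \chi_k=-\zeta_k+2\zeta_k^2+\tfrac1{50}\mathbf 1[c_k=0].
\]
The terms in $\zeta_k$ pay for the correction of $\hat G_k$ at a snapshot. The last term pays for
the extra noise while the control variate is off. We have $W_k(0)=0$, and $|\chi_k|\le1/24$ on
$[0,T]$.

\begin{lemma}\label{lem:snap}
At every time in $[0,T]$, for every node $k$ and every $u\in[\sigma,1]$,
\[
 Q_k(u)-D_k\zeta_ku\le W_k-\frac{D_k(v_k-c_k)^2}{800\,z_k}.
\]
\end{lemma}

\begin{proof}
Drop the index. Inequality \eqref{conj} with $\xi=-2\zeta$ gives
$-\zeta u-\frac12\KL(u,z)\le z(-\zeta+2\zeta^2)$. Combining this with
Lemma~\ref{lem:scalar}(a) and \eqref{hell},
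\begin{align*}
 Q(u)-D\zeta u&\le F+Dz(-\zeta+2\zeta^2)-\frac D2\big(\KL(u,z)+\KL(u,v)\big)\\
 &\le W-\frac{Dz}{50}\mathbf 1[c=0]-\frac D2(\sqrt v-\sqrt z)^2 .
\end{align*}
Now use $v\le4z$. If $c=z$, then $(\sqrt v-\sqrt z)^2\ge(v-c)^2/(9z)$. If $c=0$, then
$z\ge(v-c)^2/(16z)$.
\end{proof}

\begin{lemma}[Descent Lemma]\label{lem:descent}
$\displaystyle\EE\sum_kW_k(T)\le\EE\int_0^T\sum_k\phi_k(v_k)\,dt$.
\end{lemma}

\begin{proof}
An event at one node does not make the potential of another node jump. We consider the parts of
the algorithm in turn.

\emph{Recentering.} The new $F_k$ is $\max Q_k$. By Lemma~\ref{lem:scalar}(a) and \eqref{hell},
$F_k$ falls by at least $D_k(\sqrt{v_k}-\sqrt{z_k})^2\ge D_kz_k/4$. By Lemma~\ref{lem:scalar}(c),
the new reference point is at most $\max\{v_k,z_k\}\le5z_k$. So $D_kz_k\chi_k$ rises by at most
$6D_kz_k/24$, and $W_k$ does not increase.

\emph{Snapshots.} After a snapshot, $\chi_k=0$ and $F_k$ is the maximum of the new $Q_k$. The
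snapshot subtracts $D_k\zeta_k$ from $\hat G_k$ and does not decrease $D_k$. Since $h\ge0$, the new
$Q_k(u)$ is at most the old $Q_k(u)-D_k\zeta_ku$. By Lemma~\ref{lem:snap}, snapshots contribute at
most
\begin{equation}\label{gain}
 -\frac{p}{800\,\eta}\sum_k(|J|z)_k\frac{(v_k-c_k)^2}{z_k}
\end{equation}
to the drift of $\sum_kW_k$.

\emph{Flow and stochastic steps.} By Danskin's theorem, $\dot F_k=v_k(Jc)_k+\phi_k(v_k)$ along the
flow. By Lemma~\ref{lem:scalar}(b), a step $\Delta$ increases $F_k$ by at most
$v_k\Delta+v_k\Delta^2/D_k$. For a sample, the step also changes $D_kz_k\chi_k$ by
\[
 z_k(4\zeta_k-1)\Delta+2z_k\Delta^2/D_k .
\]
The drift of the first of these terms cancels the derivative of $D_kz_k\chi_k$ along the flow. For
a feature, $\chi_k$ does not change. Using \eqref{moments} and $v_k+2z_k\le6z_k$, the contribution
to the drift of $W_k$ is at most
\[
 v_k(Jv)_k+\phi_k(v_k)+6\eta z_k\sum_l|J_{kl}|\frac{(v_l-c_l)^2}{z_l}.
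\]
Sum over $k$. We have $v^TJv=0$, and $|J|$ is symmetric, so the sum equals
\begin{equation}\label{loss}
 \sum_k\phi_k(v_k)+6\eta\sum_l(|J|z)_l\frac{(v_l-c_l)^2}{z_l}.
\end{equation}
Since $p\ge4800\eta^2$, the sum of \eqref{gain} and \eqref{loss} is at most $\sum_k\phi_k(v_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Lemma~\ref{lem:cost} gives the operation count. The entries of $X$ lie in $[0,1]$, so
$\hat w\in\mathcal W$.

Fix $w\in\mathcal W$. Let $\bar w=(w^+,w^-)$ list its positive and negative parts, or let
$\bar w=w$ in the nonnegative case. Put $u_j=\max\{\sigma,\bar w_j\}$. With $i$ ranging over
samples and $j$ over features, define
\[
 E(t)=\sum_i\max_{y\in[\sigma,1]}\Big\{\big(G_i-\tfrac\eps6S_i\big)y+t\phi_i(y)\Big\}
 +\sum_j\big(G_j-\tfrac\eps6S_j\big)u_j-\int_0^t\sum_i\phi_i(v_i)\,ds .
\]

\emph{Upper bound on $\EE E(1)$.} By Lemma~\ref{lem:prec},
$2D_kh(y)\le2L\sigma+\frac\eps6S_ky$ on $[\sigma,1]$. So at time $T$, Lemma~\ref{lem:snap} gives
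\[
 W_i\ge\big(G_i-\tfrac\eps6S_i\big)y+T\phi_i(y)-2L\sigma\quad\text{for all } y,\qquad
 W_j\ge\big(\hat G_j-\tfrac\eps6S_j\big)u_j-2L\sigma .
\]
Together with \eqref{unbiased} and Lemma~\ref{lem:descent}, this yields $\EE E(T)\le2mL\sigma$.

We have $|\dot G_k|\le\dot S_k\le3m/2$, and each $\phi_i$ varies by at most $2d$. Hence $E$ is
$3m^2$-Lipschitz on every path, and Lemma~\ref{lem:noise} gives
\begin{equation}\label{upper}
 \EE E(1)\le2mL\sigma+3m^2\sigma .
\end{equation}

\emph{Lower bound on $E(1)$.} Let $r_i=a_i^T\hat w=(\bar AX)_i$, so $|r_i|\le d$. Since
$|B|\le\frac32|\bar A|$, at time $1$ we have
\[
 -\big(G_i-\tfrac\eps6S_i\big)=\big(BX+\tfrac\eps6|B|X\big)_i
 \le\big(\bar AX-\tfrac\eps4|\bar A|X\big)_i\le r_i-\tfrac\eps4|r_i| .
\]
By Lemma~\ref{lem:round}, the first sum in $E(1)$ is at least $n(P(\hat w)-4d\sigma)$.

Next let $r_i'=(Bu-\frac\eps6|B|u)_i$. Because $0\le u-\bar w\le\sigma$,
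\[
 r_i'\ge(\bar Au-\eps|\bar A|u)_i\ge a_i^Tw-\eps|a_i|^T|w|-4d\sigma .
\]
The other two terms of $E(1)$ add up to
\[
 -\int_0^1\sum_i\big(\phi_i(v_i)-v_ir_i'\big)\,ds\ \ge\ -\sum_i\tilde\ell_i(r_i')
 \ \ge\ -n\big(P_\eps(w)+4d\sigma\big),
\]
again by Lemma~\ref{lem:round}. Thus $E(1)\ge n(P(\hat w)-P_\eps(w)-8d\sigma)$.

Combining this with \eqref{upper},
\[
 \EE P(\hat w)-P_\eps(w)\le8d\sigma+2mL\sigma+3m^2\sigma\le\delta ,
\]
where we used $\sigma\le\delta/(400m^2)$ and $L\sigma\le\sqrt\sigma\le\delta/(20m)$.
\end{proof}

\section{Proofs of the corollaries}

In this section the data are in their original units.

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Scale $u$ so that $\min_i|a_i|^T|u|=(2/\rho)\log(2/\delta)$. Take $\eps=\rho/2$ and
$R=(2\Xi/\rho)\log(2/\delta)$. Then $u\in\mathcal W$, and
$a_i^Tu-\eps|a_i|^T|u|\ge\log(2/\delta)$ for all $i$. The logistic loss therefore has
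$P_\eps(u)\le\delta/2$. Apply Theorem~\ref{thm} with accuracy $\delta/2$.

For $s=(1+e^r)^{-1}$ we have $s^2\le-\log(1-s)=\log(1+e^{-r})$, so
$P_{\rm nllsq}\le P_{\rm logistic}$. Finally, if some $a_i^T\hat w\le0$, then
$P_{\rm logistic}(\hat w)\ge(\log2)/n$. Markov's inequality gives the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
Let $A'=A+\eps|A|$. Then $|A'|\le2|A|$, and so $A'-\frac\eps2|A'|\ge A$. Apply the nonnegative
version of Theorem~\ref{thm} to $A'$, with losses $\ell_i(r)=\max\{0,b_i-r\}$ and with
$(\eps/2,\,2R,\,\delta/(2n))$ in place of $(\eps,R,\delta)$.

The benchmark is zero at $x^*$, so the total violation of $A'x\ge b$ has expectation at most
$\delta/2$. It is at most $\delta$ with probability at least $1/2$. This can be checked in $\cO(N)$
operations, and we repeat until it holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mpc}]
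Let $\theta=\eps/10$ and $\pi_j=\max_i\mathsf P_{ij}$. If $\pi_j>0$, put $x_j^0=\theta/(d\pi_j)$.
If $\pi_j=0$, take $x_j^0$ large enough to satisfy every covering row in which variable $j$
appears. Then $\mathsf Px^0\le\theta\mathbf 1$.

Delete the covering rows that $x^0$ satisfies, and then all zero rows and columns. Every remaining
column has $\pi_j>0$ and $x_j^*\le1/\pi_j$, and every remaining covering entry has
$\mathsf C_{ij}\le d\pi_j/\theta$. So Corollary~\ref{cor:lp} applies to the remaining system
$-\mathsf Px\ge-\mathbf 1$, $\mathsf Cx\ge\mathbf 1$, with $R=d/\theta$ and both errors equal to
$\theta$.

With $s=(1+\theta)/(1-\theta)$, its output satisfies $\mathsf Px\le s\mathbf 1$ and
$\mathsf Cx\ge s^{-1}\mathbf 1$ on the remaining rows. Hence $x^0+sx$ satisfies every covering row,
and each packing row is at most $\theta+s^2\le1+\eps$.
\end{proof}

\end{document}
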